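\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,times,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sG}{\mathrm{sG}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
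\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\halpha}{\hat{\bm{\alpha}}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bkappa}{\bar{\kappa}}

\title{\textbf{Meta-Learning of Linear Representations from One Chernoff Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many regression tasks share a few linear features, data from earlier tasks can
sharply reduce the number of samples needed for a new one. Tripuraneni, Jin and Jordan
proved this for a two-stage procedure, which estimates the features by the method of
moments and then runs least squares on them. We give a short proof of their theorem.
Both stages follow from one concentration lemma, which we prove from scratch by a scalar
Chernoff bound and a union bound. The proof needs no signal--noise expansion, no estimate
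of truncation bias, and none of the matrix Bernstein, Hanson--Wright or Davis--Kahan
theorems. It treats the same estimator under the same assumptions, and it removes the
multiplicative logarithms from the error bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner who has seen many related tasks should need little data for the next one.
The basic model in which to prove this is linear regression with shared features.
An unknown matrix $\B\in\mR^{d\times r}$ has orthonormal columns, task $j$ has an unknown
parameter $\balpha_j\in\mR^r$, and the $i$th observation, which belongs to task $t(i)$, is
\begin{equation}\label{eq:model}
y_i=\x_i^\top\B\balpha_{t(i)}+\epsilon_i .
\end{equation}
The learner receives $n_1$ observations from tasks $1,\dots,t$, followed by $n_2$
observations from task $t+1$. \citet{tjj} proposed the following procedure.
\begin{description}[leftmargin=.5cm]
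\item[Algorithm 1 (method of moments).] From the first sample, form
$\M=\frac1{n_1}\sum_{i} y_i^2\x_i\x_i^\top$. Return a matrix $\hB\in\mR^{d\times r}$ of
orthonormal eigenvectors for the $r$ largest eigenvalues of $\M$.
\item[Algorithm 2 (least squares).] From the second sample, return a minimizer $\halpha$ of
$\sum_i(y_i-\x_i^\top\hB\balpha)^2$ over $\balpha\in\mR^r$.
\end{description}
Their main theorem is the following guarantee.\footnote{It is their Theorem 1, made precise
in their Theorem 6. Theorem~\ref{thm:formal} below contains the precise version. Their
separate results on the optimization landscape and on lower bounds play no part in it, and
we do not revisit them.}

\begin{theorem}[Informal]\label{thm:informal}
If the training tasks are diverse and normalized, then with high probability the excess
prediction error of $\hB\halpha$ at a fresh covariate $\x_\star$ satisfies
\[
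\mE_{\x_\star}\big[\langle\x_\star,\hB\halpha-\B\balpha_{t+1}\rangle^2\big]
\le \tilde O\Big(\frac{dr^2}{n_1}+\frac r{n_2}\Big).
\]
\end{theorem}

The main obstacle is that the summands of $\M$ are quartic in the data. Their exponential
moments are infinite, so the Chernoff method does not apply directly. A second obstacle is
that $\hB\ne\B$, so Algorithm 2 fits a misspecified model. In this paper we:
\begin{itemize}[leftmargin=.5cm]
\item Control $\M$ in one piece, by placing the indicator that $y_i$ is not too large
\emph{in front of} the exponential in the Chernoff bound. The summands are never modified,
so there is no change of mean to estimate (Section~\ref{sec:train}).
\item Obtain the analysis of Algorithm 2 from the same lemma, by appending the residual to
the learned features as one extra coordinate (Section~\ref{sec:test}).
\end{itemize}
The appendices contain the complete proofs. The only result they quote is Weyl's
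eigenvalue inequality.

\subsection{Related Work}

The proof of \citet{tjj} expands $\M$ into three random matrices. One is controlled by
covariance concentration. Each of the other two needs a truncated matrix Bernstein
inequality, a bias estimate and a matrix variance computation, with Gaussian moments of
order up to eight. The Davis--Kahan theorem then gives feature recovery. The second stage
uses a bias--variance decomposition, the Hanson--Wright inequality, a further covering
argument and a perturbation bound for inverses. In all, their guarantees for the two stages
rest on an intermediate theorem and eleven lemmas. Here they rest on Lemma~\ref{lem:main}.

The shortest alternative that we can assemble from the literature comes from mixed linear
regression. \citet[Section 5.4.2]{yi} clip the responses, which makes the vectors $y_i\x_i$
sub-Gaussian; \citet{chen} note the extension to noisy responses, and
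\citet{candes} treat a rank-one analogue in phase retrieval. On this route one invokes a
covariance concentration theorem for the clipped vectors, bounds the shift in the mean
caused by clipping, applies Davis--Kahan, and then analyzes the regression separately.
It is the closest precedent for our argument. Our lemma has a proof about as short as the
textbook proof of the covariance theorem alone \citep[Theorem 4.6.1]{vershynin}, yet it applies
to the unclipped matrix. The auxiliary matrix and its bias disappear, as does the factor
$\log n_1$ that the clipping level puts into the rate.

Other work on this model mostly analyzes different estimators. \citet{du} study the
empirical risk minimizer. \citet{kong}, \citet{duchi} and \citet{niu} use products of
distinct observations from one task. \citet{cai} aggregate task-wise estimates and obtain
sharp rates when each task has enough data. These results need at least two observations per
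task, whereas Theorem~\ref{thm:informal} allows one.

The devices we use are classical, and our contribution is the way they are combined.
Separating off the event that some summand is large before applying the Chernoff method goes
back at least to \citet{fuk}; see also \citet{bakhshizadeh}. The net argument is the
standard one \citep[Section 4.4]{vershynin}. The formula for $\mE\M$ appears in \citet{tjj}
and underlies principal Hessian directions \citep{li}. Deducing subspace recovery from
Weyl's inequality is a well-known argument, related to the perturbation bound of
\citet{kong}. Expanding least squares about the best linear predictor is standard
\citep{hsu}, and \citet{catoni} approaches regression through the joint Gram matrix of
covariates and response.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix.
Let $\bP=\I_d-\hB\hB^\top$. The sine of the largest principal angle between the learned and
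true feature spaces is $\sin\theta(\hB,\B)=\norm{\bP\B}$. A random vector or scalar $\z$ is
$\sG(\sigma)$ if $\mE e^{\langle\bv,\z\rangle}\le e^{\sigma^2\norm{\bv}^2/2}$ for every $\bv$;
this forces $\mE\z=0$. The letter $C$ denotes a universal constant. The symbols $\lesssim$,
$\gtrsim$ and $\asymp$ hide constants that depend only on those in
Assumption~\ref{as:task}, and $\tilde O$ also hides logarithms.

\begin{assumption}[Design and Noise]\label{as:design}
All covariates and noise variables are independent. Each covariate is $\sG(1)$ with
covariance $\I_d$, and each noise variable is $\sG(1)$.
\end{assumption}

The task parameters and the labels $t(i)$ are independent of the covariates and the noise,
so we treat them as fixed. The diversity of the training tasks is measured by
\[
\bLambda=\frac1{n_1}\sum_{i=1}^{n_1}\balpha_{t(i)}\balpha_{t(i)}^\top,\qquad
\nu=\lambda_{\min}(\bLambda),\qquad \bkappa=\frac{\tr(\bLambda)}{r\nu}.
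\]
When all tasks have equally many observations, $\nu$ and $\bkappa$ are the parameters of the
same names in \citet{tjj}. In general they are the parameters called $\tilde\nu$ and
$\tilde\kappa$ there.

\begin{assumption}[Diversity and Normalization]\label{as:task}
We have $\nu>0$, $\norm{\balpha_j}=\Theta(1)$ for $j\le t$, and $\norm{\balpha_{t+1}}=O(1)$.
\end{assumption}

Set $\sigma^2=1+\max_{j\le t+1}\norm{\balpha_j}^2$, so that $\sigma\asymp1$.
Since $\nu\le\tr(\bLambda)\asymp1$, we have
\begin{equation}\label{eq:param}
\frac{\bkappa r}{\nu}=\frac{\tr(\bLambda)}{\nu^2}\asymp\frac1{\nu^2}\gtrsim1 .
\end{equation}

\section{Meta-Train: Recovering the Features}
\label{sec:train}

Our first guarantee concerns Algorithm 1.

\begin{theorem}\label{thm:train}
Let Assumptions~\ref{as:design} and~\ref{as:task} hold, with training covariates
$\x_i\sim\mathcal N(0,\I_d)$. Let $0<\delta\le\frac12$ and
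$n_1\ge(3d+\log(1/\delta))\log^2(n_1/\delta)$. Then, with probability at least $1-2\delta$,
\[
\sin\theta(\hB,\B)\le\frac{C\sigma^2}{\nu}\sqrt{\frac{d+\log(1/\delta)}{n_1}} .
\]
\end{theorem}

Two remarks are in order.
\begin{itemize}[leftmargin=.5cm]
\item By \eqref{eq:param}, the choice $\delta=n_1^{-100}$ gives the rate
$\tilde O(\sqrt{\bkappa dr/(\nu n_1)})$ of \citet[Theorem 3]{tjj}, for any allocation of the
observations to the tasks.
\item Gaussianity is used only to show that $\mE\M$ equals $2\B\bLambda\B^\top$ plus a
multiple of the identity.
\end{itemize}
Given this form of the mean, it is enough to bound $\norm{\M-\mE\M}$. We do so with the next
lemma, using weights proportional to $y_i^2$. The weight $w_i$ may depend on $\z_i$ in any way.

\begin{lemma}\label{lem:main}
Let $(w_i,\z_i)\in[0,\infty)\times\mR^k$, $1\le i\le n$, be independent pairs such that
$\mE w_i^4\le2$ and $\z_i$ is $\sG(1)$. For $0<\delta<1$, put
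\[
\bS=\frac1n\sum_{i=1}^n w_i\z_i\z_i^\top,\qquad \eta=\sqrt{\frac{3k+\log(1/\delta)}{n}} .
\]
Then
\[
\mP\big[\norm{\bS-\mE\bS}>96\eta\big]\le\delta+\mP\big[\max\nolimits_i w_i>1/\eta\big].
\]
\end{lemma}

The idea is to bound the product of an indicator and $e^a$ by $1+a+Ka^2$, with $K\ge1$.
Where the indicator is one, this is Taylor's theorem. Where it is zero, the bound holds
because $1+a+a^2>0$. The linear term carries no indicator, so its expectation is the true mean.

\section{Meta-Test: Regression on the Learned Features}
\label{sec:test}

Our second guarantee concerns Algorithm 2. Here the covariates need not be Gaussian.

\begin{theorem}\label{thm:test}
Let Assumption~\ref{as:design} hold, and let $\hB\in\mR^{d\times r}$ be any fixed matrix with
orthonormal columns. Let $0<\delta<1$ and $n_2\ge C(r+\log(1/\delta))$. Then, with probability
at least $1-\delta$,
\[
\norm{\hB\halpha-\B\balpha_{t+1}}^2\le
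\norm{\balpha_{t+1}}^2\sin^2\theta(\hB,\B)+C\sigma^2\,\frac{r+\log(1/\delta)}{n_2}.
\]
\end{theorem}

\begin{itemize}[leftmargin=.5cm]
\item The choice $\delta=n_2^{-100}$ gives \citet[Theorem 4]{tjj} under their condition
$n_2\gtrsim r\log n_2$.
\item The training tasks play no role here, so one may take $\sigma^2=1+\norm{\balpha_{t+1}}^2$.
\end{itemize}
In the proof, the part of the signal that $\hB$ misses is counted as noise. The resulting
residual is uncorrelated with the learned features. Both sides of the normal equations are then
blocks of one $(r+1)\times(r+1)$ second-moment matrix, to which Lemma~\ref{lem:main}
applies with unit weights.

\section{Conclusions}

Feature recovery and transfer both reduce to the concentration of a weighted second-moment
matrix, in dimension $d$ for the first and $r+1$ for the second. One Chernoff bound therefore
proves the learning-to-learn theorem, with error of order $d/(\nu^2n_1)+r/n_2$ at any fixed
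confidence level.

\appendix
\begin{center}{\LARGE\bf Appendices}\end{center}

\noindent\textbf{Notation and Set-up.}
Weyl's inequality states that, for each $j$, the $j$th largest eigenvalues of two symmetric
matrices differ by at most the spectral norm of the difference of the matrices
\citep[Corollary III.2.6]{bhatia}. We also note that if a scalar $X$ is $\sG(1)$ and
$g\sim\mathcal N(0,1)$ is independent of $X$, then
\begin{equation}\label{eq:square}
\mE e^{X^2/4}=\mE e^{gX/\sqrt2}\le\mE e^{g^2/4}=\sqrt2 .
\end{equation}

\section{Proofs for Section~\ref{sec:intro}}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Let Assumptions~\ref{as:design} and~\ref{as:task} hold, with training covariates
$\x_i\sim\mathcal N(0,\I_d)$. If $n_1\gtrsim(d+\log n_1)\log^2n_1$ and $n_2\gtrsim r+\log n_2$,
then with probability at least $1-2n_1^{-100}-n_2^{-100}$,
\[
\mE_{\x_\star}\big[\langle\x_\star,\hB\halpha-\B\balpha_{t+1}\rangle^2\big]
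\lesssim\frac{\bkappa r(d+\log n_1)}{\nu n_1}+\frac{r+\log n_2}{n_2}.
\]
With no condition on $n_1$, the same holds after multiplying the first term by $\log^2n_1$.
\end{theorem}

\begin{proof}
We may assume $n_1,n_2\ge2$, since otherwise the claim is vacuous. As $\x_\star$ has identity
covariance, the left side equals $\norm{\hB\halpha-\B\balpha_{t+1}}^2$. Apply
Theorem~\ref{thm:train} with $\delta=n_1^{-100}$. Conditionally on the training data, apply
Theorem~\ref{thm:test} with $\delta=n_2^{-100}$. A union bound and \eqref{eq:param} give the
first claim. If the condition on $n_1$ fails, then by \eqref{eq:param} the enlarged first term
is $\gtrsim1\ge\sin^2\theta(\hB,\B)$, and Theorem~\ref{thm:test} alone suffices.
\end{proof}

In particular, whenever $n_2\gtrsim r\log n_2$, the error is
$\tilde O(\bkappa dr/(\nu n_1)+r/n_2)$ with probability $1-O(n_1^{-100}+n_2^{-100})$.
This is Theorem 6 of \citet{tjj}, which in addition assumes equal task sizes and
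$n_1\gtrsim\mathrm{polylog}(d,n_1)\,\bkappa dr/\nu$. Theorem~\ref{thm:informal} is the case
$\bkappa=O(1)$, in which $\nu\asymp1/r$.

\section{Proofs for Section~\ref{sec:train}}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
\emph{The mean.} Fix $i$ and a unit vector $\bu$. Put $g=\bu^\top\x_i$ and
$b=\bu^\top\B\balpha_{t(i)}$. Since $\x_i$ is standard Gaussian, $y_i=bg+\zeta$ with $\zeta$
centered and independent of $g$. Hence $\mE[y_i^2g^2]=3b^2+\mE\zeta^2=\mE y_i^2+2b^2$.
Averaging over $i$ identifies the quadratic form of $\mE\M$, and so
\[
\mE\M=c\I_d+2\bGamma,\qquad\text{where}\quad
\bGamma=\B\bLambda\B^\top,\quad c=\frac1{n_1}\sum_i\mE y_i^2 .
\]

\emph{The deviation.} Take $\z_i=\x_i$ and $w_i=y_i^2/(16\sigma^2)$ in Lemma~\ref{lem:main}.
Since $y_i$ is $\sG(\sigma)$, \eqref{eq:square} gives $\mE w_i^4\le\mE e^{4w_i}\le\sqrt2$.
The condition on $n_1$ says that $1/\eta\ge\log(n_1/\delta)$, so Markov's inequality gives
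$\mP[\max_iw_i>1/\eta]\le\sqrt2\,n_1(\delta/n_1)^4\le\delta$. Thus, with probability at
least $1-2\delta$,
\[
\norm{\M-\mE\M}\le\rho:=16\sigma^2\cdot96\eta .
\]

\emph{The subspace.} On this event, $\bH=\M-c\I_d$ satisfies $\norm{\bH-2\bGamma}\le\rho$.
The $d-r$ smallest eigenvalues of $2\bGamma$ are zero, so by Weyl's inequality those of $\bH$
lie in $[-\rho,\rho]$. As $\bP$ projects onto the corresponding eigenvectors of $\bH$, we get
$\norm{\bP\bH}\le\rho$, and therefore $2\norm{\bP\bGamma}\le2\rho$. Finally,
$\B=\bGamma\B\bLambda^{-1}$, so
\[
\sin\theta(\hB,\B)=\norm{\bP\bGamma\B\bLambda^{-1}}\le\rho/\nu . \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:test}}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Write $\bbeta=\B\balpha_{t+1}$ as $\hB\balpha_\circ+\bh$, where $\balpha_\circ=\hB^\top\bbeta$
and $\bh=\bP\bbeta$. Then $\hB^\top\bh=0$ and
$\norm{\bh}\le\norm{\balpha_{t+1}}\sin\theta(\hB,\B)$, and the observations take the form
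\[
y_i=\x_i^\top\hB\balpha_\circ+\xi_i,\qquad \xi_i=\x_i^\top\bh+\epsilon_i .
\]
The vector $\z_i=(\hB^\top\x_i,\ \xi_i/\sigma)\in\mR^{r+1}$ is $\sG(1)$. Indeed, for
$(\bv,b)\in\mR^r\times\mR$, the independence of $\x_i$ and $\epsilon_i$ gives
\[
2\log\mE e^{\langle(\bv,b),\z_i\rangle}
\le\Big\|\hB\bv+\frac b\sigma\bh\Big\|^2+\frac{b^2}{\sigma^2}
=\norm{\bv}^2+b^2\,\frac{\norm{\bh}^2+1}{\sigma^2}\le\norm{\bv}^2+b^2 .
\]
Apply Lemma~\ref{lem:main} to these vectors with $w_i=1$. The condition on $n_2$ ensures
$96\eta\le\frac12$. In particular no weight exceeds $1/\eta$, so
$\norm{\bS-\mE\bS}\le96\eta$ with probability at least $1-\delta$. The first $r$ rows of $\bS$
consist of the two blocks
\[
\bG=\frac1{n_2}\sum_i\hB^\top\x_i\x_i^\top\hB,\qquad
\bs=\frac1{\sigma n_2}\sum_i\hB^\top\x_i\xi_i,
\]
whose means are $\I_r$ and $\hB^\top\bh/\sigma=0$. On the above event, then,
$\bG\succeq\frac12\I_r$ and $\norm{\bs}\le96\eta$. The normal equations read
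$\bG(\halpha-\balpha_\circ)=\sigma\bs$, so $\norm{\halpha-\balpha_\circ}\le192\sigma\eta$.
By orthogonality,
\[
\norm{\hB\halpha-\bbeta}^2=\norm{\bh}^2+\norm{\halpha-\balpha_\circ}^2
\le\norm{\balpha_{t+1}}^2\sin^2\theta(\hB,\B)+(192\sigma\eta)^2 . \qedhere
\]
\end{proof}

\section{Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\bE=\bS-\mE\bS$, and let $\mathcal A$ be the event that $\eta w_i\le1$ for all $i$.

\emph{One direction.} Fix a unit vector $\bu$ and a sign $\tau\in\{-1,1\}$. Put
$q_i=\langle\bu,\z_i\rangle^2/16$ and $a_i=\tau\eta w_iq_i$. Then
\begin{equation}\label{eq:key}
\ind{\eta w_i\le1}\,e^{a_i}\le1+a_i+a_i^2e^{q_i}.
\end{equation}
Indeed, if $\eta w_i\le1$, then $|a_i|\le q_i$ and \eqref{eq:key} follows from Taylor's theorem.
Otherwise the left side is zero and the right side is at least $1+a_i+a_i^2>0$. Using
$q_i^2\le e^{q_i}$, the Cauchy--Schwarz inequality and \eqref{eq:square}, we have
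\[
\mE[a_i^2e^{q_i}]\le\eta^2\,\mE[w_i^2e^{2q_i}]
\le\eta^2\big(\mE w_i^4\cdot\mE e^{4q_i}\big)^{1/2}\le2\eta^2 .
\]
So the left side of \eqref{eq:key} has expectation at most
$1+\mE a_i+2\eta^2\le e^{\mE a_i+2\eta^2}$. By independence,
\[
\mE\Big[\mathbf 1_{\mathcal A}\exp\Big(\sum\nolimits_i(a_i-\mE a_i)\Big)\Big]\le e^{2n\eta^2}.
\]
Since $\sum_i(a_i-\mE a_i)=\frac{n\eta}{16}\,\tau\,\bu^\top\bE\bu$, Markov's inequality yields
\begin{equation}\label{eq:one}
\mP\big[\mathcal A\text{ and }\tau\,\bu^\top\bE\bu>48\eta\big]
\le e^{2n\eta^2-3n\eta^2}=\delta e^{-3k}.
\end{equation}

\emph{All directions.} Let $\mathcal U$ be a maximal set of unit vectors with pairwise
distances greater than $\frac14$. The balls of radius $\frac18$ about its points are disjoint
and lie in a ball of radius $\frac98$, so $|\mathcal U|\le9^k$. Every unit vector $\bv$ is
within distance $\frac14$ of some $\bu\in\mathcal U$, and then
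\[
|\bv^\top\bE\bv-\bu^\top\bE\bu|=|(\bv-\bu)^\top\bE(\bv+\bu)|\le\tfrac12\norm{\bE}.
\]
Hence $\norm{\bE}\le2\max_{\bu\in\mathcal U}|\bu^\top\bE\bu|$. There are at most
$2\cdot9^k\le e^{3k}$ pairs $(\bu,\tau)$ with $\bu\in\mathcal U$. Summing \eqref{eq:one} over
them gives $\mP[\mathcal A\text{ and }\norm{\bE}>96\eta]\le\delta$, which proves the lemma.
\end{proof}

\end{document}
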